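# Chaos in Scale for Spectral Gromov-Wasserstein Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Gromov-Wasserstein Learning (SpecGWL) partitions and matches graphs by comparing heat kernels at a scale $t$, chosen by searching over a range of values. We determine how strongly its exact minimizers can depend on $t$, for uniform node distributions and the normalized Laplacian. For every bounded window of scales, we construct unweighted regular graphs of bounded degree whose optimal bisections are nearly uncorrelated at *any* two scales in the window that are at least $2^{-n^{1/23}}$ apart. Here $n$ is the number of nodes, and our examples exist for infinitely many $n$. On these graphs, the scales that recover any fixed two-class labeling form a set of superpolynomially small length. Using dense regular graphs and polynomially large scales, we also show that one unweighted graph can have $2^{\Omega(n)}$ different optimal bisections as $t$ varies, and that one pair of unweighted graphs can have $n^{\Omega(n)}$ different optimal matchings. Both counts are optimal up to the constant in the exponent.

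## 1 INTRODUCTION

The Gromov-Wasserstein (GW) problem seeks a coupling of two probability spaces that distorts their pairwise relations as little as possible (Mémoli, 2011). For two graphs, such a coupling is a soft matching of nodes. For a graph and a template of isolated nodes, it is a partition (Xu et al., 2019). The answer depends on which matrix represents the graph.

Chowdhury and Needham (2021) proposed the heat kernel $K^t$ and called the resulting method SpecGWL. They showed that at each scale the loss is minimized at a vertex of the coupling polytope, and they related two-way partitions at large $t$ to the Fiedler vector. Their experiments suggest more: couplings computed at 100 scales fall into a few clusters, and a grid search finds a good scale. They leave the dependence on $t$ as a topic for further study. One would hope to strengthen their results by showing that only a few vertices are ever optimal, or that some partition persists, at least approximately, over an interval that a grid can detect.

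Here we show that neither strengthening is possible, even for unweighted regular graphs. Theorem 2 gives graphs of bounded degree on which the optimal bisection decorrelates after a superpolynomially small change of scale, everywhere in a prescribed bounded window. Theorems 4 and 6 use dense graphs to show that the worst-case numbers of bisections and matchings are $2^{\Theta(n)}$ and $n^{\Theta(n)}$. All results concern exact global minimizers. The difficulty is that an unweighted graph has no numerical parameters to tune, so the exponential precision that these examples need must come from exact identities for its heat kernel.

**Related literature.** Diffusion time also serves as a resolution parameter in the Markov stability method of Delvenne et al. (2010), where persistence over time is taken as evidence that a partition is meaningful. For clustering objectives that are linear in a resolution parameter, Gan et al. (2019) proved that $|E|$ clusterings suffice to cover all parameter values on an unweighted graph with edge set $E$. Our results show that heat kernel bisection has no polynomial bound of this kind.

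The closest lower bounds that we know use carefully chosen weights. Carstensen (1983) obtained exponentially many breakpoints for parametric minimum cut. Balcan and Sharma (2021) designed distances for which graph-based labelings oscillate exponentially often with a Gaussian bandwidth, and Sharma (2026) bounds the number of changes when the distances are random. In those problems the parameter changes the edge weights directly. We know of no earlier superpolynomial bound for heat kernel bisection or matching of fixed graphs, weighted or not.

We use several known devices. Placing binary numbers on a parabola appears in Kortenkamp et al. (1997). Using the balance constraint to simulate repulsion goes back to Garey et al. (1976), and replacing nodes by large sparse blocks to Bui et al. (1987). We also use two-fold lifts of signed graphs (Bilu and Linial, 2006), orthogonal edge weights as in connection Laplacians (Singer and Wu, 2012), and small-bias sets (Naor and Naor, 1993). The word *chaos* is borrowed from spin glasses (Bray and Moore, 1987).

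## 2 SPECTRAL GW ACROSS SCALES

**Spectral Loss.** Except in Proposition 5, graphs are simple, unweighted and regular. A $d$-regular graph with adjacency matrix $A$ has Laplacian $L=dI-A$ and normalized heat kernel $K^t=\exp(-tL/d)$. For the unnormalized kernel, divide all scales by $d$. Node distributions $p,q$ are uniform, as are all the degree-based distributions of SpecGWL on regular graphs.

For graphs $G,H$, SpecGWL minimizes
$$\mathrm{Spec}^t(C)=\sum_{i,j,k,l}\big(K^{G,t}_{ik}-K^{H,t}_{jl}\big)^2C_{ij}C_{kl}$$
over couplings $C$ of $p$ and $q$. This is equivalent to maximizing the Frobenius product $\langle K^{G,t}C,CK^{H,t}\rangle$ (Chowdhury and Needham, 2021, Lemma 1). Heat kernels are positive definite, so this function is strictly convex and every maximizer is a vertex. If both graphs have $n$ nodes, the vertices are $P/n$ with $P$ a permutation matrix.

**Phases.** The *number of phases* of an instance is the largest number of scales whose sets of minimizers are pairwise disjoint. An exact solver returns at least this many different couplings as $t$ varies, however it breaks ties.

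**Signed Matrices as Graphs.** Write $\|M\|_\infty$ for the largest absolute row sum of $M$. For a positive even integer $\rho$, call an $N\times N$ matrix *$\rho$-admissible* if it is symmetric, has even integer entries, and satisfies $\|M\|_\infty\le\rho$.

Given such an $M$, put $s=8\rho$ and $r_i=\sum_{j\ne i}|M_{ij}|$. Take a *group* of nodes indexed by $\mathbb Z_s$ for each $(i,\sigma)\in[N]\times\{\pm1\}$, and add edges as follows.

- For $i<j$, join group $(i,\sigma)$ to group $(j,-\sigma\operatorname{sgn}M_{ij})$ by $|M_{ij}|$ perfect matchings.
- Join $(i,+)$ to $(i,-)$ by $(\rho+M_{ii}-r_i)/2$ perfect matchings.

The matchings between two groups are distinct shifts $g\mapsto g+k$ with $0\le k<\rho$. A node of $(i,\sigma)$ now has degree $(\rho+M_{ii}+r_i)/2\le\rho$. Since $s$ is even, we can raise all degrees to $\rho$ by adding a regular graph inside each group. Call the result $F(M)$. Summing over the neighbors of a node gives the following.

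**Lemma 1.** *The Laplacian of $F(M)$ sends the function $(i,\sigma,g)\mapsto\sigma\xi_i$ to the function $(i,\sigma,g)\mapsto\sigma\big((\rho I+M)\xi\big)_i$.*

## 3 GRAPH PARTITIONING

**Optimal Bisections.** Let $n$ be even. Two-way partitioning replaces $K^{H,t}$ by the template $\frac12I_2$, with $q=(\frac12,\frac12)$. The vertices of the coupling polytope are $\frac1{2n}(\mathbf 1+x,\mathbf 1-x)$, where $x\in\{\pm1\}^n$ and $\sum_i x_i=0$. We call $x$ a *bisection* and identify it with $-x$. The minimizers at scale $t$ are exactly the bisections that maximize $x^TK^tx$.

The *overlap* of two sign vectors is $|\langle x,x'\rangle|/n$. Overlap at most $\varepsilon$ means that they disagree on at least a $(1-\varepsilon)/2$ fraction of the nodes under either labeling.

**Chaos in Scale.** Our main result applies to any bounded window, such as the range up to $t=50$ explored by Chowdhury and Needham.

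**Theorem 2.** *For all $\varepsilon,T>0$ there is a $d$ such that, for infinitely many $n$, some connected $d$-regular graph on $n$ nodes has the following property. If $t,t'\in(0,T]$ and $|t-t'|\ge2^{-n^{1/23}}$, then every optimal bisection at scale $t$ has overlap at most $\varepsilon$ with every optimal bisection at scale $t'$.*

The graph consists of large blocks that an optimal bisection never splits. Diffusion through two special junctions forces a few blocks to spell out the digits of an increasing function of $t$. The other junctions force most blocks to display an error-correcting encoding of those digits.

**Corollary 3.** *Take a graph from Theorem 2 and any $x^*\in\{\pm1\}^n$. The scales in $(0,T]$ at which some optimal bisection has overlap at least $\sqrt{2\varepsilon}$ with $x^*$ can be covered by at most $1/\varepsilon$ intervals of length $2\cdot2^{-n^{1/23}}$.*

Thus, whichever labeling is declared the ground truth, polynomially many scales drawn uniformly from $(0,T]$ all miss it with probability tending to one. This holds even if the labeling is exactly optimal at some scale.

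**The Number of Phases.** There are only $\frac12\binom n{n/2}$ bisections. Without a degree restriction, this bound has the correct exponential order.

**Theorem 4.** *For every $\varepsilon>0$ there is a $c>0$ such that, for infinitely many $n$, some connected regular graph on $n$ nodes has at least $2^{cn}$ scales in $(0,n^2]$ whose optimal bisections are unique and have pairwise overlap at most $\varepsilon$.*

With real edge weights and the unnormalized Laplacian, the bound is attained exactly.

**Proposition 5.** *For every even $n\ge4$ and every nonempty open interval of positive scales, there is a complete graph on $n$ nodes with positive edge weights such that each bisection is the unique maximizer of $x^Te^{-tL}x$ at some $t$ in the interval.*

## 4 GRAPH MATCHING

A pair of $n$-node graphs has at most $n!$ phases. This bound also has the correct order in the exponent.

**Theorem 6.** *There is a $c>0$ such that, for infinitely many $n$, some pair of connected regular graphs on $n$ nodes has at least $n^{cn}$ phases at scales in $(0,n^8]$.*

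Both graphs contribute to this effect. One supplies a vector $a$ of distinct powers of two. The other supplies an eigenvector $\beta$ whose entries are linearly independent over $\mathbb Q$. The single number $a^TY\beta$ then determines a signed permutation $Y$, and the scale selects that number.

## 5 DISCUSSION

No polynomial bound on the number of optimal SpecGWL couplings holds for all unweighted graphs. For bisection, bounded degree and a bounded window do not restore such a bound, or even approximate persistence of the partition.

The objective value, by contrast, is stable. The cost $x^T(I-K^t)x$ is increasing and concave in $t$ and vanishes at zero. An optimal bisection at $t$ is therefore within a factor $t'/t$ of optimal at $t'>t$. Any example like Theorem 2 must have many near-ties, and we make no claim about the output of finite-precision gradient descent or about typical data.

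Our constants are large, and we have not optimized the exponent $1/23$. It remains open whether bounded-degree graphs can have $2^{\Omega(n)}$ bisection phases, and whether unweighted graphs can have $2^{n-o(n)}$.

## A Proofs of Theorems

For a $d$-regular graph we write $u=t/d$ and $K=e^{-uL}$. Terms marked "const" may depend on the scale, but not on the solution being optimized.

### A.1 Theorem 2

*Proof.* Assume $\varepsilon<1\le T$. Set $\rho=30$ and $s=8\rho$. Fix an integer $D>2\rho(1+2T)$, and put $\lambda=4Ds$ and $d=\lambda+\rho$. Let $\ell$ be large. Implied constants depend only on $\varepsilon$ and $T$, and estimates are uniform in $0<u\le T/d$.

**Step 1: an exact rank-one term.** Define unit vectors $a,b\in\mathbb R^\ell$ by
$$a_1=0,\qquad a_i=\tfrac45\big(\tfrac35\big)^{i-2}\ \ (2\le i<\ell),\qquad a_\ell=\big(\tfrac35\big)^{\ell-2},\qquad b=\tfrac35a-\tfrac45e_1 .$$
Every point of $[-2,2]$ is within $a_\ell$ of $\langle a,z\rangle$ for some sign vector $z$ with $z_1=1$. Indeed, choose $z_2,z_3,\dots$ greedily. By induction, the residual before choosing $z_i$ is at most $2(3/5)^{i-2}$ in absolute value. The last choice reduces it from at most $2a_\ell$ to at most $a_\ell$.

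Let $w\in\{a,b\}$ and $k\ge\ell$. Splitting off one coordinate at a time gives $w=O_1\cdots O_ke_2$, where each $O_r$ is the identity or a rotation of a coordinate plane with entries $\pm\frac35,\pm\frac45$. Let $B_{k,w}$ be the symmetric matrix on layers $0,\dots,k$, each a copy of $\mathbb R^\ell$, whose $(r-1,r)$ block is $-5O_r$ and whose $(k,k)$ block is $e_2e_2^T$. All blocks not determined by this rule and symmetry are zero. Then $2B_{k,w}$ is $30$-admissible.

Conjugation by the block diagonal matrix with blocks $I,O_1,O_1O_2,\dots$ turns $B_{k,w}$ into $-5A\otimes I+e_ke_k^T\otimes ww^T$, where $A$ is the adjacency matrix of the path $0,\dots,k$. Hence the $(0,0)$ block of $e^{-\tau B_{k,w}}$ is
$$(e^{5\tau A})_{00}\,I-h_k(\tau)\,ww^T,\qquad h_k(\tau)=\big(e^{5\tau A}-e^{\tau(5A-e_ke_k^T)}\big)_{00}. \tag{1}$$

Consider walks on the path whose steps go up or down with weight $5$, or pause with weight $1$. The coefficient of $\tau^p/p!$ in $e^\tau h_k(\tau)$ is the total weight of closed $p$-step walks from $0$ that pause at $k$ at least once. Such a walk contains $k$ up-steps, a pause and $k$ down-steps as a subsequence. For $p=2k+1+r$, the total weight is thus at most $\binom pr5^{2k}11^r$, with equality when $r=0$. Therefore
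$$h_k(\tau)=e^{-\tau}\frac{5^{2k}\tau^{2k+1}}{(2k+1)!}\psi_k(\tau), \tag{2}$$
where $\psi_k$ has nonnegative Taylor coefficients, $\psi_k(0)=1$, and $\psi_k(\tau)\le e^{11\tau}$ for $\tau\ge0$.

We will use $B_{\ell,a}$ and $B_{\ell+j,b}$, where the constant $j$ is fixed in Step 6.

**Step 2: linear constraints on signs.** Start with sign variables $z_1,\dots,z_\ell$, and add further sign variables by homogeneous linear equations.

First, add one variable for each group $(i,\sigma)$ of $F(2B_{\ell,a})$ and of $F(2B_{\ell+j,b})$. Set it equal to $\sigma z_r$ if $i$ is coordinate $r$ of layer $0$. Set it equal to $z_1$ if $i$ lies in any other layer.

Next, choose $\Theta(\ell)$ subsets $E\subseteq[\ell]$ of odd size such that, for each nonconstant sign vector $v$, the average of $\prod_{i\in E}v_i$ has absolute value at most $\varepsilon/2$. For a uniformly random odd subset this product is an unbiased sign, so such a choice exists by Hoeffding's inequality and a union bound.

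Given signs $v_1,v_2,v_3$, the equation $v_1+v_2+v_3=2v_4+v_5$ has a unique solution in signs, and it has $v_5=v_1v_2v_3$. Chains of these equations compute all the products $\prod_{i\in E}z_i$ using $O(\ell^2)$ variables. Add equally many copies of each product, so that the copies make up at least a $1-\varepsilon/2$ fraction of all variables. Finally, add the negative of every variable.

We obtain a system $Z\eta=0$ with $O(\ell^2)$ equations, bounded integer coefficients, and an even number $m=\Theta(\ell^2)$ of variables. It has exactly one sign solution $\eta(z)$ for each $z$. Each solution sums to zero, $\eta(-z)=-\eta(z)$, and
$$|\langle\eta(z),\eta(z')\rangle|\le\varepsilon m\qquad\text{if }z'\ne\pm z. \tag{3}$$

Put $Q=Z^TZ$ and $q_0=1+\max|Q_{\alpha\beta}|$. For $\alpha<\beta$, let $w_{\alpha\beta}=4(\rho m+1)(q_0-Q_{\alpha\beta})>0$. On sign vectors that sum to zero, $\sum_{\alpha<\beta}\eta_\alpha\eta_\beta$ is constant, so
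$$\sum_{\alpha<\beta}w_{\alpha\beta}\,\mathbf 1[\eta_\alpha\ne\eta_\beta]=\text{const}+(\rho m+1)|Z\eta|^2. \tag{4}$$

**Step 3: the graph.** Let $P=2+\sum w_{\alpha\beta}=O(\ell^8)$, and let $R$ be the least integer above $(1+2T)ms\rho$. Let $X$ have nodes $\mathbb Z_{PR}^2\times[D]$, with two nodes adjacent when their positions on the torus are nearest neighbors. This graph is vertex-transitive and $4D$-regular.

To form a *block*, replace each node of $X$ by a group of $s$ nodes carrying a $\rho$-regular graph, and each edge of $X$ by a complete bipartite graph. Let $G_0$ be the disjoint union of $m$ blocks, one for each variable.

The *ports* are the nodes $v_p=(pR,pR,1)$ of $X$, for $1\le p\le P$. Above each port lie $m$ groups, one in each block. We obtain $G$ by replacing the internal edges of some of these groups.

- At one port, install $F(2B_{\ell,a})$ on the corresponding groups. At another, install $F(2B_{\ell+j,b})$.
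- For each $\alpha<\beta$, use $w_{\alpha\beta}$ further ports. At each of them, join groups $\alpha$ and $\beta$ by one perfect matching and make their internal graphs $(\rho-1)$-regular.

The graph $G$ is simple, connected and $d$-regular. It has $n=m(PR)^2Ds=O(\ell^{22})$ nodes.

**Step 4: optimal bisections do not split blocks.** Write $L_0,K_0$ for the Laplacian and kernel of $G_0$. The eigenvalues of $uL$ lie in $[0,2T]$, so
$$\frac{uL}{1+2T}\preceq I-K\preceq uL, \tag{5}$$
and likewise for $G_0$. A bisection into whole blocks cuts at most $Pms\rho$ edges. By (5), an optimal bisection $x$ cuts at most $(1+2T)Pms\rho<PR$ edges.

A *row* or *column* of a block consists of its nodes with a given first or second torus coordinate. Each block has $PR$ disjoint connected columns, so $x$ is constant on one of them. Let $\bar x$ take that value on the whole block.

Suppose that $x$ and $\bar x$ differ in $k$ rows in total. Each such row meets the constant column of its block, so $x$ is nonconstant on it. Thus $k<PR$, and $x,\bar x$ differ on fewer than $n/m$ nodes. Since $\sum_i\bar x_i$ is a multiple of $2n/m$, it is zero. So $\bar x$ is a bisection.

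Each of the $k$ rows contains a copy of $K_{Ds,Ds}$ on which $x$ is nonconstant, and hence at least $Ds$ cut edges. By (5) for $G_0$,
$$\bar x^TK_0\bar x-x^TK_0x=x^T(I-K_0)x\ge\frac{4Dsku}{1+2T}. \tag{6}$$

To pass to $G$, use Duhamel's formula
$$K-K_0=-\int_0^ue^{-vL_0}(L-L_0)e^{-(u-v)L}\,dv .$$
The matrix $L-L_0$ is supported on nodes above ports and has absolute row sums at most $2\rho$. Applying $e^{-vL_0}$ to the indicator of a row gives a nonnegative function that is constant on rows, with row values summing to $1$. Each row contains at most $s$ nodes above ports. As $e^{-(u-v)L}$ is stochastic, we get
$$\big|(x-\bar x)^T(K-K_0)(x+\bar x)\big|\le 8\rho sku .$$
If $k>0$, this is smaller than the right side of (6), and $\bar x$ beats $x$. Hence $x=\bar x$. From now on, $x$ is described by a vector $\eta\in\{\pm1\}^m$ that sums to zero.

**Step 5: ports contribute separately.** On functions that are constant on groups, $L$ acts as
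$$sL_X\otimes I+\sum_pe_{v_p}e_{v_p}^T\otimes L_p .$$
Here $L_p$ is the $m\times m$ Laplacian whose weights count the matchings at port $p$, so $0\preceq L_p\preceq2\rho I$.

Run the simple random walk on $X$ with jump rate $\lambda$ for time $u$. Let $\mathbb E$ denote expectation *summed over all starting nodes*. Expanding the exponential by the number of jumps (the Feynman-Kac formula) gives $x^TKx=s\,\mathbb E[\eta^T\Pi\eta]$. The stochastic matrix $\Pi$ is the ordered product of one factor $e^{-vL_p}$ for each stay of duration $v$ at port $p$.

A walk that visits two different ports makes at least $R$ jumps, which has probability at most $(\lambda u)^R/R!$. For every other walk, $m-\eta^T\Pi\eta$ is the sum of the contributions of the individual ports. By vertex-transitivity, the total time $S$ spent at a port has the same distribution under $\mathbb E$ for each port. Therefore
$$\frac{n-x^TKx}{s}=\sum_p\mathbb E\big[m-\eta^Te^{-SL_p}\eta\big]+\mathrm{err},\qquad|\mathrm{err}|\le2mP|X|\frac{(\lambda u)^R}{R!}. \tag{7}$$

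A port joining $\alpha$ and $\beta$ contributes $J\,\mathbf 1[\eta_\alpha\ne\eta_\beta]$, where $J=2\mathbb E[1-e^{-2S}]$. The walk that starts at the port and never jumps shows that $J=\Omega(u)$. The two special ports together contribute between $0$ and $2m\,\mathbb E[1-e^{-2\rho S}]\le\rho mJ$.

By (4), if $Z\eta\ne0$, the sum in (7) exceeds its value at any solution by at least $J$. Since $R=\Theta(\ell^2)$, the error is $o(J)$. Every optimum is thus some $\eta(z)$, and we may take $z_1=1$.

At a special port, $L_p$ commutes with the exchange $(i,\sigma)\leftrightarrow(i,-\sigma)$. On the groups involved, the even part of $\eta(z)$ does not depend on $z$. The odd part equals $\sigma z$ on layer $0$ and vanishes on the other layers. By Lemma 1 and (1), the sum in (7) is
$$\text{const}+2H_\ell(u)\langle a,z\rangle^2+2H_{\ell+j}(u)\langle b,z\rangle^2,\qquad H_k(u)=\mathbb E\big[e^{-\rho S}h_k(2S)\big].$$
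Put $y=\langle a,z\rangle$ and $r=H_{\ell+j}/H_\ell$. Since $\langle b,z\rangle=(3y-4)/5$, this equals
$$\text{const}+2H_\ell\Big(1+\frac{9r}{25}\Big)(y-y_*)^2,\qquad y_*(u)=\frac{12r}{25+9r}. \tag{8}$$

**Step 6: the target $y_*$ moves.** Let $\mathbb E_q$ denote expectation conditional on $q$ jumps, again summed over starting nodes. Under $\mathbb E_q$, the distribution of $V=S/u\in[0,1]$ does not depend on $u$. Stationarity of counting measure gives $\mathbb E_qV=1$. By (2),
$$H_k(u)=\frac{5^{2k}(2u)^{2k+1}}{(2k+1)!}\,e^{-(\lambda+\rho+2)u}\,\Psi_k(u),$$
$$\Psi_k(u)=\sum_{q\ge0}\frac{(\lambda u)^q}{q!}\,\mathbb E_q\Big[V^{2k+1}e^{(\rho+2)u(1-V)}\psi_k(2uV)\Big].$$
The series $\Psi_k$ has nonnegative Taylor coefficients and constant term $1$. It satisfies $\Psi_k(u)\le e^{(\lambda+\rho+24)u}$ for all $u\ge0$, and convexity gives $\Psi_k'(u)\le\Psi_k(u+1)$. Hence, on $(0,T/d]$,
$$1\le\Psi_k\le C_0,\qquad0\le\Psi_k'\le C_0,$$
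where $C_0$ depends only on $\lambda,\rho,T$.

Fix an integer $j\ge C_0T/d$. Then $r=\Theta\big((u/\ell)^{2j}\big)$ and $(\log r)'\ge2j/u-C_0\ge j/u$. For large $\ell$ we have $r\le1$, so $y_*\in(0,1)$ and $dy_*/dr\ge1/4$. Integration gives
$$y_*(u')-y_*(u)=\Omega\big(\ell^{-2j}(u'-u)^{2j}\big)\qquad(u<u'). \tag{9}$$

We also have $H_\ell(u)=\Omega\big(u^{2\ell+1}/(2\ell+1)!\big)$, whereas the error in (7) is at most $\ell^{O(1)}(\lambda u)^{2\ell+1}T^R/R!$. Since $R=\Theta(\ell^2)$, this error is $o(a_\ell^2H_\ell(u))$. By (8) and the greedy approximation in Step 1, every optimal $z$ satisfies $|y-y_*(u)|\le2a_\ell$.

If the same $z$ is optimal at scales $t$ and $t'$, then (9) forces $|t-t'|\le2^{-\Omega(\ell)}$. For large $\ell$ this is less than $2^{-n^{1/23}}$, because $n=O(\ell^{22})$. At scales separated as in the theorem, optimal vectors therefore satisfy $z'\ne\pm z$. All blocks have the same size, so (3) completes the proof. ∎

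### A.2 Corollary 3

*Proof.* Take $k$ such scales that are pairwise at least $2^{-n^{1/23}}$ apart. Choose the signs of their bisections so that $\langle x_i,x^*\rangle\ge\sqrt{2\varepsilon}\,n$. By Cauchy-Schwarz and Theorem 2,
$$2\varepsilon k^2n^2\le n\Big|\sum_ix_i\Big|^2\le n^2(k+\varepsilon k^2),$$
so $k\le1/\varepsilon$. Intervals centered at a maximal such family give the cover. ∎

### A.3 Tools for Theorems 4 and 6

The notation of Section A.1 is no longer in force. Let $M$ be $\rho$-admissible of size $N\ge2$. To $F(-M)$, add the $7\rho$ shifts with $\rho\le k<s$ from each group $(i,+)$ to $(i,-)$. Let $G(M)$ be the complement of the resulting graph. It is regular and has $n=2sN$ nodes. Let $W$ be the $n\times N$ matrix with orthonormal columns given by $(W\xi)(i,\sigma,g)=\sigma\xi_i/\sqrt{2s}$.

**Lemma 7.** *The graph $G(M)$ is connected, and the following hold.*

*(a) For every $u>0$, its optimal bisections are the vectors $\sqrt{2s}\,W\xi$, where $\xi$ maximizes $\xi^Te^{-uM}\xi$ over $\{\pm1\}^N$.*

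*(b) Let $M'$ also be $\rho$-admissible of size $N$, and suppose $e^{\rho u}\ge2n$. Put $f(X)=\operatorname{tr}(e^{-uM}Xe^{-uM'}X^T)$. If $P$ is an optimal matching of $G(M)$ and $G(M')$, then $W^TPW$ is a signed permutation matrix. It maximizes $f$ among such matrices up to an error of $3ne^{-4\rho u}$.*

*Proof.* The Laplacian of the added shifts equals $14\rho I$ on the range of $W$. It is at most $8\rho I$ on the orthogonal complement, because these edges form complete bipartite graphs with $\rho$ matchings removed. The Laplacian of $F(-M)$ is at most $2\rho I$. Complementation replaces a Laplacian $L$ by $nI-L$ on $\mathbf 1^\perp$. With $c=n-15\rho$, Lemma 1 therefore gives
$$K=\tfrac1n\mathbf 1\mathbf 1^T+e^{-cu}\big(We^{-uM}W^T+E\big),\qquad 0\preceq E\preceq e^{-5\rho u}(I-WW^T),\quad E\mathbf 1=0. \tag{10}$$
All Laplacian eigenvalues on $\mathbf 1^\perp$ are at least $c-\rho>0$, so the graph is connected.

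(a) For a bisection $x$, write $W^Tx=\sqrt{2s}\,\xi$ with $\xi\in[-1,1]^N$. By (10),
$$e^{cu}x^TKx\le2s\big[\xi^Te^{-uM}\xi+e^{-5\rho u}(N-|\xi|^2)\big].$$
The right side is strictly convex, since $e^{-uM}\succeq e^{-\rho u}I$. It is thus maximized only at sign vectors. Each sign vector $\xi$ comes from exactly one $x$, namely $\sqrt{2s}\,W\xi$, and there equality holds.

(b) Put $X=W^TPW$. By (10), $e^{2cu}(\langle KP,PK'\rangle-1)$ exceeds $f(X)$ by an amount in $[0,3ne^{-4\rho u}]$. Every signed permutation matrix occurs as such an $X$.

In general, $X$ has entries in $\frac1{2s}\mathbb Z$ and absolute row and column sums at most $1$. By Birkhoff's theorem, it lies in the convex hull of the signed permutation matrices. If it is not one of them, then some row has no entry $\pm1$, so $\|X\|_F^2\le N-\frac1{2s}$. The function $f(X)-e^{-2\rho u}\|X\|_F^2$ is convex. Such an $X$ therefore falls short of the maximum of $f$ by at least $e^{-2\rho u}/(2s)>3ne^{-4\rho u}$. ∎

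Next we realize a concave and a convex square through null spaces of sparse integer matrices. For $m\ge2$, put
$$a=(2^{-1},\dots,2^{-m})^T,\qquad b=a+\tfrac14e_1,\qquad\kappa=\frac3{2(1+4^{-m})}.$$
Then $\kappa\ge1$ and $\frac12<\kappa|b|^2<1$. Let $S$ be the shift $e_i\mapsto e_{i+1}$, with $Se_m=0$. Let $V=(2I-S,\ I-2S)$, an $m\times2m$ matrix. Let $Z$ have rows $e_1^T-3e_2^T$ and $e_i^T-2e_{i+1}^T$ for $2\le i<m$.

**Lemma 8.** *The nonzero eigenvalues of $V^TV$ and $Z^TZ$ are at least $1$. The null space of $Z$ is spanned by $b$. The upper left $m\times m$ block of the orthogonal projection onto the null space of $V$ is $\frac12I-\kappa aa^T$.*

*Proof.* The matrix $A=2I-S$ has least singular value at least $2-1=1$. So does $Z$ with its first column deleted. Hence $VV^T\succeq I$ and $ZZ^T\succeq I$. Also $Zb=0$. From $Aa=e_1$ and $SS^T=I-e_1e_1^T$, we get
$$VV^T=2AA^T-3e_1e_1^T=A(2I-3aa^T)A^T.$$
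The required block is $I-A^T(VV^T)^{-1}A=I-(2I-3aa^T)^{-1}$. Since $3|a|^2=1-4^{-m}$, this equals $\frac12I-\kappa aa^T$. ∎

The two squares select a value $y_0$ as follows. If $0<y_0\le4h$ and $\theta=y_0/(y_0+h)$, then
$$-y^2+\theta(y+h)^2=\text{const}-(1-\theta)(y-y_0)^2,\qquad1-\theta\ge\tfrac15. \tag{11}$$

To apply several matrices to the same variables, we use
$$U=\begin{pmatrix}1&3&2&4\\2&4&-1&-3\\3&-1&-4&2\\4&-2&3&-1\end{pmatrix},\qquad U^TU=30I,\qquad U^T\mathbf 1=(10,4,0,2)^T .$$
Let $\omega$ be the first column of $U$, and let $O=(U/\sqrt{30})\otimes I_m$. For a symmetric integer matrix $B$ of size $4m$, the matrix $M_B=60\,OBO^T$ is $\rho$-admissible for any even $\rho\ge200\|B\|_\infty$. Writing $\tau=60u$, we have $e^{-uM_B}=Oe^{-\tau B}O^T$.

### A.4 Theorem 4

*Proof.* Assume $\varepsilon<1$. Put $g=\lceil12/\varepsilon\rceil$ and
$$B_0=gV^TV\oplus(I+gZ^TZ),\qquad r=\|B_0\|_\infty,\qquad B=(-40rI_m)\oplus B_0 .$$
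The graph $G(M_B)$ has $n=\Theta_\varepsilon(m)$ nodes. By Lemma 7(a), we must maximize over $\xi\in\{\pm1\}^{4m}$ the quadratic form of
$$e^{-uM_B}=I+\frac{e^{40r\tau}-1}{30}\,\omega\omega^T\otimes I+E,\qquad\|E\|_\infty\le\tfrac{10}3(e^{r\tau}-1).$$

Suppose that the four entries of $\xi$ at some index $i\in[m]$ are not all equal, and replace them by $+1$. The middle term gains at least $\frac{100-64}{30}(e^{40r\tau}-1)\ge48(e^{r\tau}-1)$. At most three signs change, so the last term loses at most $12\|E\|_\infty\le40(e^{r\tau}-1)$. Every maximizer therefore has the form $\mathbf 1\otimes z$.

Take $z_1=1$ and $y=\langle a,z\rangle$. This identifies the possible $z$ with the odd multiples of $2^{-m}$ in $(0,1)$. We have $O^T(\mathbf 1\otimes z)=(10z,4z,0,2z)/\sqrt{30}$. By Lemma 8, the objective is, up to a positive factor and an additive constant,
$$-4\kappa y^2+\frac{e^{-\tau}}{|b|^2}\big(y+\tfrac14\big)^2+\mathrm{err},\qquad0\le\mathrm{err}\le5me^{-g\tau}.$$

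Let $k=\lfloor\varepsilon m/4\rfloor$. Fix any $z$ with $z_1=1$ and $z_2=\dots=z_{k+1}=-1$. Its value $y_0$ lies in $[2^{-m},2^{-k})$. Choose $\tau$ so that
$$e^{-\tau}=4\kappa|b|^2\,\frac{y_0}{y_0+1/4}\in[y_0,16y_0].$$
For large $m$ we have $0<\tau\le m$, so the corresponding scale is at most $n^2$. By (11), the main term at $y_0$ exceeds that at every other value by at least $4^{-m}$. The error is $O_\varepsilon(m8^{-m})$. Hence this $z$ is the unique optimum.

The last $m-k-1$ signs were arbitrary. By Hoeffding's inequality and a union bound, there are $2^{\Omega_\varepsilon(m)}$ choices of them with pairwise inner products at most $\varepsilon m/2$ in absolute value. The fixed signs contribute $k+1\le\varepsilon m/2$. Passing from $z$ to its bisection preserves overlap, which proves the theorem. ∎

### A.5 Proposition 5

*Proof.* Choose $t_0$ in the interval. Let $v_1=1/t_0$ and $v_i=\gamma2^{-i}$ for $i\ge2$. For small $\gamma>0$, the numbers $y=\langle v,x\rangle$, over bisections with $x_1=1$, are distinct and have reciprocals in the interval. With $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$, put
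$$L=n\Pi+\delta\,\Pi\operatorname{diag}(v)\Pi-\frac{\delta^2}{2n}\Pi(e_1v^T+ve_1^T)\Pi .$$
For small $\delta>0$, this symmetric matrix has zero row sums and negative off-diagonal entries. It is thus the Laplacian of a complete graph with positive weights.

For a bisection, $x^T\operatorname{diag}(v)x=\sum_i v_i$ and $|\Pi\operatorname{diag}(v)x|^2=|v|^2-y^2/n$. Expanding in $\delta$ on $\mathbf 1^\perp$ gives
$$e^{nt}x^Te^{-tL}x=\text{const}-\frac{\delta^2}{2n}(1-ty)^2+O(\delta^3).$$
There are finitely many bisections. For small enough $\delta$, each is therefore the unique maximizer at $t=1/y$. ∎

### A.6 Theorem 6

*Proof.* Let $m$ be a large power of two.

**An eigenvector that identifies permutations.** Let $\Delta$ be the $m\times m$ tridiagonal matrix with diagonal $(1,2,\dots,2,3)$ and off-diagonal entries $-1$. For $1\le k\le m$, it has an eigenvector with entries $\cos\frac{(2j-1)(2k-1)\pi}{4m}$ and eigenvalue $4\sin^2\frac{(2k-1)\pi}{4m}$. Its least eigenvalue $\mu$ lies in $[m^{-2},3m^{-2}]$, and all others are at least $\mu+m^{-2}$. An eigenvector for $\mu$ is
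$$\beta_j=\zeta^{2j-1}+\zeta^{1-2j},\qquad\zeta=e^{\pi\mathrm i/(4m)},\qquad2>\beta_1>\dots>\beta_m>0.$$
The number $\zeta$ has degree $4m$, so its powers with exponents in $(-2m,2m]$ are linearly independent over $\mathbb Q$. The same then holds for the $\beta_j$.

Let $\mathcal Y$ be the set of $m\times m$ signed permutation matrices with $Y_{11}=1$, and put $y(Y)=a^TY\beta$. Then $2^{-m}\beta_1\le y(Y)<\beta_1$. Linear independence shows that $y(Y)$ determines $Y^Ta$, and hence $Y$.

For $Y\ne Y'$, the number $2^m(y(Y)-y(Y'))$ is a nonzero algebraic integer in $\mathbb Q(\zeta)$. Its conjugates have modulus at most $2^{m+2}$, and its norm has modulus at least $1$. Thus
$$|y(Y)-y(Y')|\ge2^{-4m(m+2)}\ge2^{-5m^2}. \tag{12}$$

**The graphs.** Put $C=-2I_m-e_1e_1^T$ and
$$B=C\oplus V^TV\oplus Z^TZ,\qquad B'=C\oplus\Delta\oplus0_m\oplus(\Delta+\Delta^3).$$
Both $M_B$ and $M_{B'}$ are $\rho$-admissible for an absolute constant $\rho\ge200$. We match $G(M_B)$ with $G(M_{B'})$, so $n=\Theta(m)$. All times used below satisfy $\tau\ge m^6/135$. Lemma 7(b) therefore applies, with error at most $3ne^{-\tau}$.

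Each of $e^{-uM_B}$ and $e^{-uM_{B'}}$ is the sum of
$$\Gamma=\tfrac1{30}\,\omega\omega^T\otimes e^{-\tau C}$$
and a positive semidefinite matrix of operator norm at most $1$. For a signed permutation matrix $X$, it follows that
$$f(X)=\|\Gamma\|_F^2-\tfrac12\|X\Gamma X^T-\Gamma\|_F^2+\mathrm{err},\qquad0\le\mathrm{err}\le12me^{3\tau}.$$
Distinct numbers among the entries of $\pm\Gamma$ differ by at least $e^{2\tau}/30$. If $X$ does not commute with $\Gamma$, the middle term is thus at most $-e^{4\tau}/1800$, and $X$ cannot come from an optimal matching.

If $X$ commutes with $\Gamma$, it preserves the eigenspaces $\omega\otimes\mathbb Re_1$ and $\omega\otimes e_1^\perp$. The vector $X(\omega\otimes e_j)$ has four nonzero entries, so it equals $\pm\omega\otimes e_i$ for some $i$. The entries of $\omega$ have distinct absolute values, and hence $X=\pm I_4\otimes Y$ with $Y\in\mathcal Y$.

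**Selecting a matching.** Such an $X$ commutes with $O$. Lemma 8 and the spectral gap of $\Delta$ give, with $y=y(Y)$,
$$f(X)=\text{const}+\frac{e^{-\tau\mu}}{|\beta|^2}\Big[-\kappa y^2+\frac{e^{-\tau\mu^3}}{|b|^2}\Big(y+\frac{\beta_1}4\Big)^2+O\big(m^2e^{-\tau/m^2}\big)\Big].$$

Fix $Y_0\in\mathcal Y$. Put $y_0=y(Y_0)$ and $\theta=y_0/(y_0+\beta_1/4)\in[2^{-m},\frac45]$. Define $\tau$ by $e^{-\tau\mu^3}=\kappa|b|^2\theta$. Then $\frac15\le\tau\mu^3\le m$, so $m^6/135\le\tau\le m^7$. The corresponding scale is at most $n^8$.

By (11) and (12), the main term in brackets at $Y_0$ exceeds that at any other $Y$ by at least $2^{-10m^2}/5$. The error in brackets is $e^{-\Omega(m^4)}$. The error from Lemma 7(b), after division by $e^{-\tau\mu}/|\beta|^2$, is smaller still. Every optimal matching at this scale therefore satisfies $W^TPW=\pm I_4\otimes Y_0$.

Different choices of $Y_0$ give disjoint sets of minimizers. The number of phases is at least $|\mathcal Y|=2^{m-1}(m-1)!=n^{\Omega(n)}$. ∎
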